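# Stable Relay Selection Under Arbitrarily Changing Rewards: No-Regret Matching and the Price of Commitment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Stable matching assigns relays to users without collisions, but existing guarantees for learning it rely on a statistical model of the rewards. We remove that assumption. There are $M$ users, $K\ge M$ relays and $T$ slots. An adaptive adversary chooses rewards in $[0,1]$, and each node observes only the reward it receives. First, we require that one member of every unmatched pair declines the other in each slot, and that no node regrets its refusals in hindsight. Repeated deferred acceptance achieves refusal regret $O(\sqrt{KT\log(K/\delta)})$ with probability $1-\delta$, in polynomial time, for arbitrary rewards on both sides. This rate is optimal up to the logarithm. One pass per slot suffices if the relays know their own rewards. If both ends of a link receive the same reward, one pass of a back-off timer gives this bound for the sum of their two regrets. Second, we determine by what factor nodes could gain by committing to each other for the whole horizon. For large $T\ge K^4$ and additive tolerance $T^{0.9}$, the best achievable factor under common rewards tends to $2$ as $M$ grows. Under general rewards it is $\Theta(\min\{M,\sqrt K\})$ for pairs and $\Theta(\min\{M,\sqrt{K\log T}\})$ for time-sharing coalitions.

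**INDEX TERMS** Adversarial multi-armed bandit, stable matching, back-off timer, distributed relay selection, core.

## I. INTRODUCTION

In an underwater acoustic sensor network, several sources share a pool of relays whose quality is unknown and changes with the environment. Li, Liu, Yan, Han and Guan [1] proposed to learn the link qualities with bandit indices and to assign relays by a back-off timer, which produces a stable matching [2], [3]. They used discounted indices to cope with abrupt changes.

The property that such a scheme can be asked to preserve is stability, rather than maximum throughput. For example, with mean rewards $(0.9,0.8)$ for one user and $(0.8,0.1)$ for another, the stable matching earns $1.0$ and the best assignment earns $1.6$. We therefore ask how much stability can be guaranteed when nothing is assumed about the changes. There are three difficulties.

1) Stability is not a convex requirement. It asks that one member of each pair *or* the other be content.
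2) A node cannot sample partners freely, because its opportunities depend on what all other nodes have learned.
3) There are no mean rewards to estimate, and a bound on total reward does not protect an individual node.

Our contributions are as follows.

- We introduce *refusal regret*, which extends adversarial bandit regret to stable matching. We give one-pass algorithms for common rewards and for relays that know their own rewards (Theorem 1).
- We achieve refusal regret $\tilde O(\sqrt{KT})$ at every node for arbitrary two-sided rewards, with no approximation factor (Theorem 2). The result extends to any finite class of rules for revising refusals. The rate is optimal up to logarithms (Proposition 1).
- We show that stability against commitments for the whole horizon requires an approximation factor. We determine this factor, up to constants or better, for common rewards, for pairs and for coalitions (Theorems 3 and 4).

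Section II reviews earlier work and Section III gives the model. Sections IV and V present the algorithms. Section VI analyzes overhead and limits, and Section VII concludes.

## II. RELATED WORK

Bandit learning of stable matchings has mainly been studied with fixed mean rewards [5]–[8]. Ghosh *et al.* [9] and Muthirayan *et al.* [10] allow slow drift or a limited number of changes, with bounds that depend on preference gaps. Lin *et al.* [11] allow adversarial contexts in a parametric reward model. Adversarial multi-player bandits [12], [13] concern total reward when all players value the arms equally. Stability for known cardinal utilities is studied in [14]. To our knowledge, no earlier work guarantees stability for arbitrary reward sequences under bandit feedback.

We use several established ideas. Our revision rules follow Blum and Mansour [15]. Lemma 2 combines deferred acceptance with Blackwell's argument [16], and plays the role of the fixed points in [17], [18]. With full information, forecasts that are unbiased on specified events [19] offer a related route. The estimators adapt Exp4 [4] and implicit exploration [20]. Lemma 1 uses a symmetry familiar from random pivoting [21], together with weighted reservoir sampling [22]. Our use of the ellipsoid method follows [23]. Normalization by accumulated reward comes from online allocation [24], and nonconvexity is a known obstacle to hindsight benchmarks [25].

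## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $M$ users and $K\ge\max\{M,2\}$ relays, together called *nodes*. In slot $t\le T$ they form a matching $\mu_t$. Node $i$ receives $r_t(i,j)\in[0,1]$ if matched with $j$, and $r_t(i,\varnothing)=0$ if unmatched. It observes only the reward it receives. The table $r_t$ may depend arbitrarily on earlier slots, but not on the algorithm's randomness in slot $t$. The horizon is known, and control messages are reliable and instantaneous.

Two special cases will be used.

- **Common rewards:** $r_t(m,k)=r_t(k,m)$, as when both ends value the throughput of the link [1].
- **Informed relays:** each relay knows its own rewards before the slot, as the arms know their preferences in [5].

An *announcement* consists of a matching $\mu$ and, for each node $i$, a set $D(i)$ of opposite-side nodes, other than its partner, that it *declines*. Every pair not matched together must be declined by at least one of its members. A matching is stable for a given table exactly when it extends to an announcement in which nobody strictly prefers a declined node to its partner.

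The algorithm makes an announcement in each slot before transmission. The **refusal regret** is
$$R(i,j)=\sum_{t=1}^T \mathbb 1\{j\in D_t(i)\}\,\big[r_t(i,j)-r_t(i,\mu_t(i))\big].\tag{1}$$
More generally, a *revision rule* is a function $\phi(t,l,D)\in D\cup\{l\}$. It either keeps the partner $l$ or takes a declined node. Its regret is
$$R_i(\phi)=\sum_{t=1}^T\big[r_t\big(i,\phi(t,\mu_t(i),D_t(i))\big)-r_t(i,\mu_t(i))\big].\tag{2}$$
The rule "take $j$ whenever it is declined" gives (1).

To describe commitments, put
$$G_t(i,j)=\sum_{s\le t}r_s(i,j),\qquad U_t(i)=\sum_{s\le t}r_s(i,\mu_s(i)),$$
and omit the subscript when $t=T$. For $\rho\ge1$ define the deficits
$$\Delta^{\rm pair}_\rho=\max_{m,k}\min\{G(m,k)-\rho U(m),\;G(k,m)-\rho U(k)\},$$
$$\Delta^{\rm coal}_\rho=\max_{C,z}\;\min_{i\in C}\Big\{\sum_j z_{ij}G(i,j)-\rho U(i)\Big\}.$$
Here $C$ is a nonempty set of nodes, and $z_{ij}$ is the probability that $i$ and $j$ are matched in a fixed lottery over matchings inside $C$. Clearly $\Delta^{\rm pair}_\rho\le\Delta^{\rm coal}_\rho$. A scheduler that knew the whole reward sequence could ensure $\Delta^{\rm pair}_1\le0$ by always using a stable matching for $G$.

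We write $\mathbb E_t$ for expectation given the past and $r_t$. We use two standard inequalities, each of which fails with probability at most $e^{-\Lambda}$.

- **Ville:** a nonnegative supermartingale starting at $1$ never exceeds $e^\Lambda$.
- **Azuma–Hoeffding:** for adapted $Y_t\in[0,1]$ and a fixed choice of sign, all partial sums of $\pm(Y_t-\mathbb E_tY_t)$ up to time $T$ are at most $\sqrt{T\Lambda/2}$.

## IV. OPS-MAB: ONE-PASS STABLE MATCHING FOR RELAY SELECTION

### A. MATCHING SCHEMES

Each link $e=(m,k)$ has a weight $\lambda_e>0$ and a current loss $\ell_e=1-r_t(m,k)$. We write $\lambda(A)$ for the total weight of a set $A$ of links. Let $N[e]$ be the set of $M+K-1$ links that share an endpoint with $e$, including $e$ itself. Each scheme below produces an announcement and a partial map $\kappa$, which sends a link to the selected link that displaced it.

**Timer pass (common rewards).** Each link draws an independent exponential back-off time of rate $\lambda_e$. When its timer expires, the link is selected if both endpoints are free. Let $\kappa(e)$ be the first selected link in $N[e]$. If $\kappa(e)\ne e$, the endpoint that $e$ shares with $\kappa(e)$ declines the other endpoint of $e$.

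**Proposal pass (informed relays).** One at a time, an unheld relay proposes to its best user not yet tried, until every relay is held or has tried all users. Suppose $k$ proposes to $m$. Let $S_m$ be the set of links on which $m$ has received proposals, including this one. With probability $\lambda_{(m,k)}/\lambda(S_m)$, user $m$ holds $k$ and rejects any relay it held before. Otherwise it rejects $k$.

Users decline the relays they rejected, and relays decline the users they never tried. At the end, set $\kappa(e)=(m,\mu(m))$ for $e\in S_m$. Elsewhere $\kappa$ is undefined.

In both schemes, let $I_e$ indicate that $\kappa(e)$ is defined, and put
$$u_e=\lambda(\kappa^{-1}(e))/\lambda_e .$$
Thus $u_e=0$ unless $e$ is selected. The next identity lets us estimate losses without computing selection probabilities.

*Lemma 1: In both schemes, $\mathbb E_tu_e=\mathbb E_tI_e$ for every link $e$.*

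*Proof:* By memorylessness, step $s$ of the timer selects a link from the available set $A_s$ with probability proportional to its weight. For $f\in N[e]$,
$$\lambda_e\,\mathbb P(\kappa(e)=f)=\lambda_e\lambda_f\sum_{s=1}^M\mathbb E\,\frac{\mathbb 1\{e,f\in A_s\}}{\lambda(A_s)} .$$
The right side is symmetric in $e$ and $f$. Hence
$$\mathbb E_tu_e=\sum_f\frac{\lambda_f}{\lambda_e}\,\mathbb P(\kappa(f)=e)=\sum_f\mathbb P(\kappa(e)=f)=1=I_e .$$

For the proposal pass, fix $e=(m,k)$ and follow the quantity
$$\mathbb 1\{m\text{ holds }k\}\,\frac{\lambda(S_m)}{\lambda_e}-\mathbb 1\{e\in S_m\}$$
through the proposals. It is zero until $k$ proposes to $m$, and has conditional mean zero just after that proposal. If $m$ holds $k$ and a later proposal increases $\lambda(S_m)$ from $a$ to $a'$, then $m$ keeps $k$ with probability $a/a'$. All other steps leave the quantity unchanged. It is therefore a martingale, even though future proposals depend on the decisions of $m$. There are at most $MK$ proposals, so its final value $u_e-I_e$ has mean zero. ∎

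### B. LEARNING SCHEME

**Algorithm 1: OPS-MAB**

1. Set $\Lambda=\ln(3MK/\delta)$, $\eta=\min\{1,\sqrt{\Lambda/(KT)}\}$, and all $\lambda_e=1$.
2. In each slot, run one pass and transmit.
3. For every $e$ with $I_e=1$, update
$$\lambda_e\leftarrow\lambda_e\,\frac{1+\eta\ell_{\kappa(e)}}{1+\eta\ell_eu_e}.$$

Only the losses of selected links are needed.

*Theorem 1: With probability at least $1-\delta$, the following bounds hold for all $m,k$, and also for every initial segment of the sums in (1).*

*(a) With common rewards and the timer pass, $R(m,k)+R(k,m)\le8\sqrt{KT\Lambda}$.*

*(b) With informed relays and the proposal pass, $R(m,k)\le8\sqrt{KT\Lambda}$ and $R(k,m)\le0$.*

*Proof:* An informed relay never declines a user that it strictly prefers to its partner, so $R(k,m)\le0$ in (b). In both cases the remaining quantity is $\sum_t I_e(\ell_{\kappa(e)}-\ell_e)$ for $e=(m,k)$. We may assume $\Lambda\le KT$, since otherwise the bound exceeds $T$.

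Let $W=\sum_e\lambda_e$. For a selected link $e$, the set $\kappa^{-1}(e)$ has weight $Z=u_e\lambda_e\le\lambda(N[e])$. Since $1/(1+x)\le1-x+x^2$ for $x\ge0$, its weight after the update is
$$(1+\eta\ell_e)\Big(Z-\lambda_e+\frac{\lambda_e}{1+\eta\ell_eu_e}\Big)\le Z(1+\eta\ell_e)(1-\eta\ell_e+\eta^2u_e)\le Z(1+2\eta^2u_e).$$
These sets are disjoint, and all other weights are unchanged. By Lemma 1, the new total $W'$ satisfies
$$\mathbb E_tW'\le W+2\eta^2\sum_e\lambda(N[e])\le W\big(1+(4K-2)\eta^2\big).$$
Initially $W=MK\le e^\Lambda$. Ville's inequality therefore gives, at all times,
$$\ln\lambda_e\le\ln W\le2\Lambda+(4K-2)\eta^2T.\tag{3}$$

Lemma 1 also gives $\mathbb E_t(1+\eta\ell_eu_e)\le\exp(\eta\ell_e\mathbb E_tI_e)$. Applying Ville's inequality and then Azuma–Hoeffding, we obtain on every initial segment
$$\sum\ln(1+\eta\ell_eu_e)\le\Lambda+\eta\sum I_e\ell_e+\eta\sqrt{T\Lambda/2}.\tag{4}$$
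Finally, $\ln(1+x)\ge x-x^2/2$ and the update rule give
$$\ln\lambda_e\ge\eta\sum I_e\ell_{\kappa(e)}-\eta^2T/2-\sum\ln(1+\eta\ell_eu_e).\tag{5}$$
Combining (3)–(5),
$$\sum I_e(\ell_{\kappa(e)}-\ell_e)\le\frac{3\Lambda}\eta+4K\eta T+\sqrt{T\Lambda/2}\le8\sqrt{KT\Lambda}.$$
We used $1+2MK$ events, each failing with probability at most $e^{-\Lambda}$. ∎

In case (a), the link $\kappa(m,k)$ always contains $m$ or $k$. Consequently, for all $t$,
$$G_t(m,k)\le U_t(m)+U_t(k)+8\sqrt{KT\Lambda}.\tag{6}$$

## V. MPS-MAB: MULTI-PASS STABLE MATCHING FOR GENERAL REWARDS

Now both sides have unknown and unrelated rewards. Each node $i$ has a nonempty class $\Phi_i$ of at most $N$ revision rules, and keeps a distribution $q_i$ on it. We seek a lottery over announcements in which applying a rule drawn from $q_i$ barely changes the distribution of the partner of $i$. This must hold for all nodes at once.

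### A. STABLE MATCHING SUBROUTINE

Let $O_i$ consist of $\varnothing$ and the nodes opposite to $i$. Write $\mathbf e_j$ for the unit vectors of $\mathbb R^{O_i}$. We use the theorem of Gale and Shapley [2]: for any strict rankings of the sets $O_i$, deferred acceptance finds a matching in which no two nodes rank each other above their assignments.

**Algorithm 2: Balancing subroutine for slot $t$**

1. Each node sets its private score vector $y_i\in\mathbb R^{O_i}$ to zero.
2. Repeat the following pass $P$ times.
   - Each node ranks $O_i$ by decreasing score, breaking ties in a fixed order.
   - Deferred acceptance produces $\mu$. Each node declines the nodes it ranks below $\mu(i)$.
   - Each node adds to $y_i$ the vector $v_i=\sum_{\phi}q_i(\phi)\,\mathbf e_{\phi(t,\mu(i),D(i))}-\mathbf e_{\mu(i)}$.

Let $x_i$ be the empirical distribution of $\mu(i)$ over the $P$ passes. Let $x_i^\phi$ be the empirical distribution of $\phi(t,\mu(i),D(i))$.

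*Lemma 2: For every node $i$,*
$$\Big\|\sum_\phi q_i(\phi)x_i^\phi-x_i\Big\|_2\le\sqrt{2/P}.$$

*Proof:* Every rule returns an option whose score is at most that of $\mu(i)$. Hence $\langle y_i,v_i\rangle\le0$ in every pass. Also $\|v_i\|_2^2\le2$, since $v_i$ is a difference of probability vectors. Thus each pass increases $\|y_i\|_2^2$ by at most $2$. The vector in the statement is the final $y_i$ divided by $P$. ∎

### B. LEARNING SCHEME

**Algorithm 3: MPS-MAB**

1. Set $\Lambda=\ln(3(M+K)N/\delta)$, $\eta=\sqrt{2\Lambda/(KT)}$ and $P=\lceil2/\eta^2\rceil$. Start with every $q_i$ uniform.
2. In each slot, run Algorithm 2. Choose one of its $P$ announcements uniformly, by a public random draw, and transmit.
3. Node $i$, with assignment $J$ and loss $\ell(J)=1-r_t(i,J)$, computes
$$c_t(\phi)=\frac{x_i^\phi(J)\,\ell(J)}{x_i(J)+\eta}.$$
It multiplies each $q_i(\phi)$ by $e^{-\eta c_t(\phi)}$ and normalizes.

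*Theorem 2: For arbitrary rewards, with probability at least $1-\delta$,*
$$R_i(\phi)\le4\sqrt{KT\ln\frac{3(M+K)N}{\delta}}\qquad\text{for all }i\text{ and all }\phi\in\Phi_i .$$
*In particular, with $N=K$, every refusal regret $R(i,j)$ is $O(\sqrt{KT\ln(K/\delta)})$.*

*Proof:* Fix a node and drop its index. Lemma 2 gives $\sum_\phi q(\phi)x^\phi(J)\le x(J)+\eta$. Therefore
$$\sum_\phi q(\phi)c_t(\phi)\le\ell_t(J_t),\qquad \eta\sum_\phi q(\phi)c_t(\phi)^2\le Y_t:=\frac{\eta}{x(J_t)+\eta}.$$
Using $e^{-a}\le1-a+a^2/2$ for $a\ge0$, the logarithm of the normalizing factor in slot $t$ is at most $-\eta\ell_t(J_t)+\eta Y_t/2$. The product of these factors is at least $N^{-1}\exp(-\eta\sum_tc_t(\phi))$. Hence
$$\sum_t\ell_t(J_t)-\sum_tc_t(\phi)\le\frac{\ln N}\eta+\frac12\sum_tY_t.\tag{7}$$
We have $Y_t\in[0,1]$ and $\mathbb E_tY_t\le\eta|O_i|\le2K\eta$. By Azuma–Hoeffding,
$$\sum_tY_t\le2K\eta T+\sqrt{T\Lambda/2}.\tag{8}$$

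Next put $a=x^\phi(J_t)\ell_t(J_t)\le1$ and $z=\eta a/x(J_t)$. Then
$$\eta c_t(\phi)\le\frac{z}{1+z}\le\ln(1+z),$$
so $\mathbb E_te^{\eta c_t(\phi)}\le1+\eta\langle x^\phi,\ell_t\rangle\le e^{\eta\langle x^\phi,\ell_t\rangle}$.

Let $J^\phi_t$ be the output of $\phi$ on the chosen announcement. Since $\mathbb E_t\ell_t(J_t^\phi)=\langle x^\phi,\ell_t\rangle$, Ville's inequality and Azuma–Hoeffding give
$$\sum_tc_t(\phi)\le\frac\Lambda\eta+\sum_t\ell_t(J_t^\phi)+\sqrt{T\Lambda/2}.\tag{9}$$
Combining (7)–(9),
$$R_i(\phi)\le\frac{2\Lambda}\eta+K\eta T+\frac32\sqrt{T\Lambda/2}\le4\sqrt{KT\Lambda}.$$
We used at most $(M+K)(2N+1)$ events, each failing with probability at most $e^{-\Lambda}$. ∎

In the abruptly changing environments considered in [1], this guarantee implies ordinary stability on average, with no assumption on gaps.

*Corollary 1: Suppose that the conditional mean of $r_t$ given the past is a deterministic table $\theta_t$, constant on each of at most $S$ intervals, where $S$ is known. Define the blocking margin*
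$$b_t(m,k)=\big[\min\{\theta_t(m,k)-\theta_t(m,\mu_t(m)),\ \theta_t(k,m)-\theta_t(k,\mu_t(k))\}\big]^+ .$$
*With suitable rule classes, of exponential size, every pair satisfies*
$$\mathbb E\sum_tb_t(m,k)=O\big(\sqrt{SKT(K+\ln T)}\big).$$

*Proof:* Specify a rule by a node $j$, a partition of time into at most $S$ intervals, and a set $B\subseteq O_i$ for each interval. The rule takes $j$ exactly when $j$ is declined and the current assignment lies in $B$. There are at most $K(2^{K+1}T)^S$ such rules.

One of them uses the true intervals and $B=\{l:\theta_t(i,l)<\theta_t(i,j)\}$. Its expected regret is
$$\mathbb E\sum_t\mathbb 1\{j\in D_t(i)\}\,[\theta_t(i,j)-\theta_t(i,\mu_t(i))]^+ .$$
Every pair not matched together is declined by one of its members. So the sum of this expression for $(i,j)=(m,k)$ and $(k,m)$ bounds $\mathbb E\sum_tb_t(m,k)$. Apply Theorem 2 with $\delta=1/(2T)$. ∎

## VI. PERFORMANCE EVALUATION

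### A. OVERHEAD ANALYSIS

The timer pass uses $M$ broadcasts of selected links, as in [1]. Their order determines $\kappa$. If each user also broadcasts its reward, all users can perform the update, so $O(M)$ messages per slot suffice. The proposal pass uses at most $MK$ proposals and shares no rewards.

MPS-MAB shares no rewards or scores, but uses $\lceil KT/\Lambda\rceil$ passes per slot. Its running time is polynomial in $K$, $T$ and $N$.

A coordinator that sees the vectors $v_i$ can reduce the number of passes to $O(M^2K^2\ln(KT))$. Stack the scores into $y\in\mathbb R^n$, where $n\le4MK$. A pass with scores $y$ returns a stacked vector $v$ with $\langle y,v\rangle\le0$ and $\|v\|_2\le2\sqrt K$. Run the ellipsoid method from the unit ball, querying the center $y$ and keeping the half-space $\{y':\langle y'-y,v\rangle\ge0\}$.

Put $\epsilon=\min\{\eta,1\}$. As long as no convex combination of the returned vectors has norm at most $\epsilon$, some unit vector $y^*$ has inner product greater than $\epsilon$ with all of them. The ball of radius $\epsilon/(4\sqrt K)$ about $y^*/2$ has then survived every cut. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$, so this lasts for only $O(n^2\ln(K/\epsilon))$ passes. Use the resulting convex weights in place of the uniform distribution on passes. The proof of Theorem 2 is unchanged.

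### B. OPTIMALITY OF THE REGRET RATE

*Proposition 1: Let $T\ge K$. With common rewards, and also with informed relays, every algorithm has an environment in which*
$$\mathbb E\max_{m,k}[R(m,k)+R(k,m)]\ge\sqrt{KT}/20 .$$

*Proof:* By [4, Theorem 5.1], there is a distribution of $K$-armed reward sequences on which every bandit algorithm has expected regret at least $\sqrt{KT}/20$. Use it for $r_t(1,\cdot)$. Put $r_t(k,1)=r_t(1,k)$ in the common case and $r_t(k,1)=1$ in the informed case. Let all other rewards be zero.

Whenever $k$ declines user 1, it adds at least $r_t(1,k)$ to $R(k,1)$. Hence $R(1,k)+R(k,1)\ge G(1,k)-U(1)$. A bandit player can simulate the network, pulling an arbitrary arm when user 1 is unmatched, and earn at least $U(1)$. ∎

### C. THE PRICE OF COMMITMENT: UPPER BOUNDS

*Theorem 3: Let $Q=c\sqrt{KT\ln(K/\delta)}$, where $c$ is a sufficiently large absolute constant. For each of the following statements, there is a polynomial-time centralized algorithm with bandit feedback that ensures it with probability at least $1-\delta$.*

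*(a) With common rewards, $\Delta^{\rm coal}_2\le Q$.*

*(b) With general rewards and $\rho=\min\{M,2\lceil\sqrt K\rceil\}$, $\Delta^{\rm pair}_\rho\le3\rho Q$.*

*(c) With general rewards and $\rho=\min\{M,15\sqrt{2K\ln(1+T)}\}$, $\Delta^{\rm coal}_\rho\le2\rho Q$.*

*Proof:* We use at most $M+2$ copies of Algorithm 1 with the timer pass, and $O(MK)$ adapted sequences with values in $[0,1]$. Choose $c$ so that $Q\ge1$ and the following hold together with probability at least $1-\delta$.

- Each copy satisfies Theorem 1(a) and (6), on the slots in which it runs, with error at most $Q$.
- On every time interval, the sum of each sequence differs from the sum of its conditional means by at most $Q/\sqrt K$.

*Part (a).* Run the timer. For any $C$ and $z$, inequality (6) gives
$$\sum_{i\in C}\sum_jz_{ij}G(i,j)=2\sum_{m,k}z_{mk}G(m,k)\le2\sum_{i\in C}U(i)+|C|Q .$$
So some member would receive at most $2U(i)+Q$.

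*The factor $M$ in (b) and (c).* In each slot, let one uniformly random user choose a relay with its own single-user copy of the timer. Then $G(m,k)/M\le U(m)+2Q$ for all $m,k$. A coalition without users earns nothing, so $\Delta^{\rm coal}_M\le2MQ$.

*Part (b).* Put $d=\lceil\sqrt K\rceil$. Keep estimates $\hat G(i,j)$, initially zero. Call $j$ a *favorite* of $i$ if
$$\hat G(i,j)>\frac1d\sum_l\hat G(i,l).$$
The bipartite graph of mutual favorites has maximum degree less than $d$. By König's edge-coloring theorem it is a union of $d$ matchings.

In each slot, toss a fair coin. On heads, use a uniformly random injection of users into relays, and add $2Kr_t(i,j)$ to $\hat G(i,j)$ for every matched ordered pair. On tails, use one of the $d$ matchings uniformly at random. Then $G_t(i,j)\le\hat G_t(i,j)+2dQ$ for all $t$.

Fix a pair. Let $s\in\{0,\dots,T\}$ be the last time at which its members are not mutual favorites under $\hat G_s$. Say that $j$ is not a favorite of $i$ at that time. Since $\sum_l\hat G_s(i,l)\le2KU_s(i)$,
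$$G_s(i,j)\le2dU_s(i)+2dQ .$$
From slot $s+2$ on, the pair is matched with conditional probability at least $1/(2d)$. Thus
$$G(i,j)-G_s(i,j)\le1+2d\,\big(U(i)-U_s(i)+Q\big).$$
Adding the two bounds gives $G(i,j)\le2d\,(U(i)+3Q)$.

*Part (c).* Put $\beta=2\ln(1+T)$ and $H=\sqrt{K\beta}\ge1$. We may assume $15H<M$, which implies $\beta<H$. Define
$$w_t(i,j)=\frac{Q\,r_t(i,j)}{Q+U_{t-1}(i)}\in[0,1].$$
Each slot uses one of three modes, chosen uniformly at random.

1. Run a copy of the timer with common reward $w_t(m,k)$ on link $(m,k)$.
2. Run a second copy with common reward $w_t(k,m)$.
3. Use a uniformly random maximum matching between the *hot* users and the *hot* relays.

The *price* of a relay is the total timer reward on its links in mode 1, divided by $Q$. The price of a user is defined in the same way from mode 2. Write $p_t(j)$ for the price of $j$ after slot $t$. A node is hot once its price reaches $H$.

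Since $x\le2\ln(1+x)$ on $[0,1]$, telescoping gives
$$\sum_tw_t(i,\mu_t(i))\le2Q\ln\big(1+U(i)/Q\big)\le Q\beta .$$
The prices on each side therefore sum to at most $K\beta=H^2$, and each side has at most $H$ hot nodes.

Apply (6) to the copy that uses the rewards of $i$, and account for the random choice of mode. This gives
$$\tfrac13\sum_{s\le t}w_s(i,j)\le Q\beta+Qp_t(j)+2Q .$$
Since $U_s(i)$ is nondecreasing in $s$,
$$G_t(i,j)\le3\big(\beta+p_t(j)+2\big)\big(Q+U_t(i)\big).\tag{10}$$

Consider a coalition $C$. If it lies on one side, it earns nothing. Otherwise let each $i\in C$ point to an opposite-side member that maximizes $G(i,\cdot)$, and take a directed cycle.

Let $t_j$ be the slot after which $j$ becomes hot, or $T$ if it never does. Choose $j$ on the cycle with the largest $t_j$, and let $i$ point to $j$. Since $p_{t_j}(j)\le H+1$, inequality (10) gives
$$G_{t_j}(i,j)\le15H\,\big(Q+U_{t_j}(i)\big).$$
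In every later slot both nodes are hot, so they are matched with conditional probability at least $1/(3H)$. Hence
$$G(i,j)-G_{t_j}(i,j)\le3H\,\big(U(i)-U_{t_j}(i)+Q\big).$$
Thus $G(i,j)\le15H\,(U(i)+2Q)$. No lottery inside $C$ gives $i$ more than $G(i,j)$. ∎

### D. THE PRICE OF COMMITMENT: LOWER BOUNDS

*Theorem 4: Let $T$ be even, $L=\min\{M,\lfloor\sqrt K\rfloor\}$ and $\psi=\min\{M,\sqrt{K\log_2T}\}$. Consider any algorithm, even one that sees all of $r_t$ before slot $t$. For each of the following statements, some adaptive environment with rewards in $\{0,1\}$ forces it with certainty.*

*(a) With common rewards, $\Delta^{\rm pair}_\rho\ge T\big(1-\frac\rho2(1+\frac1L)\big)$.*

*(b) With general rewards, $\Delta^{\rm pair}_\rho\ge\frac T2\big(1-\frac\rho L\big)$.*

*(c) With general rewards and $1\le\rho\le\psi/128$, $\Delta^{\rm coal}_\rho\ge\frac12\lfloor T^{15/16}/8\rfloor$.*

*Proof:* All rewards not mentioned are zero.

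*Part (a).* Fix $L$ users. During the first $T/2$ slots, all their links have reward $1$. Some relay $k$ earns at most $LT/(2K)\le T/(2L)$. During the last $T/2$ slots, only the links between these users and $k$ have reward $1$. One of these users, $m$, earns at most $T/(2L)$ in this half. Then $G(m,k)=T$, while $U(m)$ and $U(k)$ are at most $\frac T2(1+1/L)$.

*Part (b).* Use the same construction, but reward only the relays in the first half and only the users in the second. Then $G(m,k)=G(k,m)=T/2$, while $U(m)$ and $U(k)$ are at most $T/(2L)$.

*Part (c).* Say that $i$ *values* $j$ in a slot if $r_t(i,j)=1$. Put
$$b=\lfloor\psi/16\rfloor,\quad s=\lfloor K/(8b)\rfloor,\quad h=\lceil b/s\rceil,\quad\tau=\lfloor T^{15/16}/8\rfloor,\quad\tau_a=2^a\tau .$$
Then $\rho\le b/4$, $s\ge\max\{1,K/(16b)\}$ and $h\le b$. Also
$$h\le1+16b^2/K\le1+\tfrac1{16}\log_2T,$$
so $2^{h+2}\tau\le T$.

Set aside $b$ users and split them into groups $V_1,\dots,V_h$ of size at most $s$. The other users form a pool. All relays and pool users start *active*. For $a=1,\dots,h$, run two phases.

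1. For $\tau_a$ slots, every active relay values every user in $V_a$, and also $m_{a-1}$ if $a>1$. Then deactivate an active relay $k_a$ with the least accumulated reward.
2. For $\tau_a$ slots, every active pool user values $k_a$. Then deactivate an active pool user $m_a$ with the least accumulated reward.

Finally, for $2\tau$ slots, all $b$ set-aside users value $k_h$. The construction uses at most $2^{h+2}\tau\le T$ slots, and a deactivated node earns nothing further.

Through round $a$, the relays together earn at most $2(s+1)\tau_a\le K\tau_a/(2b)$. At least $K/2$ of them are active, so $U(k_a)\le\tau_a/b$. The pool users together earn at most $2\tau_a$. At least $M-2b\ge2b$ of them are active, so $U(m_a)\le\tau_a/b$. In the final phase, some set-aside user $v$ earns at most $2\tau/b$, and this is its entire reward.

Let $v\in V_a$, and consider the cycle
$$v\to k_h\to m_{h-1}\to k_{h-1}\to\cdots\to m_a\to k_a\to v .$$
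If $a=h$, this is just the pair $v,k_h$. Every arrow $i\to j$ satisfies $G(i,j)\ge\max\{bU(i),2\tau\}$. The edges of the cycle are covered by two matchings. Choosing each with probability $1/2$ gives every member $i$ at least $G(i,j)/2$, and
$$G(i,j)/2-\rho U(i)\ge G(i,j)/4\ge\tau/2 .\qquad∎$$

Define the *price of commitment* as the infimum of the $\rho\ge1$ for which some algorithm keeps the deficit at most $T^{0.9}$, with probability at least $1-1/T$, in every environment. If $T\ge K^4$, the errors in Theorem 3 are $O(T^{7/8}\sqrt{\ln T})$. Theorems 3 and 4 therefore give Table 1.

**TABLE 1.** Price of commitment for large even $T\ge K^4$. The $o(1)$ terms vanish as $T\to\infty$.

| Rewards | Deviating group | Lower bound | Upper bound |
|---|---|---|---|
| Common | Pair or coalition | $2L/(L+1)-o(1)$ | $2$ |
| General | Pair | $(1-o(1))\min\{M,\lfloor\sqrt K\rfloor\}$ | $\min\{M,2\lceil\sqrt K\rceil\}$ |
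| General | Coalition | $\Omega(\min\{M,\sqrt{K\log T}\})$ | $O(\min\{M,\sqrt{K\log T}\})$ |

## VII. CONCLUSIONS

When stability is measured by refusal regret, it can be learned from bandit feedback under arbitrary bounded rewards, at the single-player rate up to a logarithm. Stability against commitments for the whole horizon requires an approximation factor. For common link rewards, a randomized back-off timer attains the factor $2$, which no scheduler can improve in large networks. For general rewards the factor grows with the network, and for coalitions it also grows with the horizon until it reaches order $M$.

Our guarantees do not select a particular stable matching, such as the user-optimal one. It remains open whether one pass of deferred acceptance per slot can attain the rate of Theorem 2 when both sides are learning unrelated rewards.

## REFERENCES

[1] X. Li, J. Liu, L. Yan, S. Han, and X. Guan, "Relay selection for underwater acoustic sensor networks: A multi-user multi-armed bandit formulation," *IEEE Access*, vol. 6, 2018.

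[2] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, 1962.

[3] A. Leshem, E. Zehavi, and Y. Yaffe, "Multichannel opportunistic carrier sensing for stable channel access control in cognitive radio systems," *IEEE J. Sel. Areas Commun.*, vol. 30, 2012.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[5] L. T. Liu, H. Mania, and M. I. Jordan, "Competing bandits in matching markets," in *Proc. AISTATS*, 2020.

[6] F. Kong and S. Li, "Player-optimal stable regret for bandit learning in matching markets," in *Proc. SODA*, 2023.

[7] M. Jagadeesan, A. Wei, Y. Wang, M. I. Jordan, and J. Steinhardt, "Learning equilibria in matching markets from bandit feedback," in *Proc. NeurIPS*, 2021.

[8] S. R. Etesami and R. Srikant, "Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach," arXiv:2407.21294.

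[9] A. Ghosh, A. Sankararaman, K. Ramchandran, T. Javidi, and A. Mazumdar, "Decentralized competing bandits in non-stationary matching markets," arXiv preprint, 2022.

[10] D. Muthirayan, C. Maheshwari, P. Khargonekar, and S. Sastry, "Competing bandits in time varying matching markets," in *Proc. L4DC*, 2023.

[11] S. Lin, S. Mauras, V. Perchet, and N. Merlis, "Adaptive bandit algorithms for contextual matching markets," arXiv:2605.28290.

[12] S. Bubeck, Y. Li, Y. Peres, and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," in *Proc. COLT*, 2020.

[13] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688.

[14] I. Caragiannis, A. Filos-Ratsikas, P. Kanellopoulos, and R. Vaish, "Stable fractional matchings," *Artif. Intell.*, vol. 295, 2021.

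[15] A. Blum and Y. Mansour, "From external to internal regret," *J. Mach. Learn. Res.*, vol. 8, 2007.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[17] S. Hart and D. Schmeidler, "Existence of correlated equilibria," *Math. Oper. Res.*, vol. 14, 1989.

[18] B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm, "Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games," in *Proc. NeurIPS*, 2024.

[19] G. Noarov, R. Ramalingam, A. Roth, and S. Xie, "High-dimensional prediction for sequential decision making," arXiv preprint, 2023.

[20] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," in *Proc. NeurIPS*, 2015.

[21] N. Ailon, M. Charikar, and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *J. ACM*, vol. 55, 2008.

[22] M. T. Chao, "A general purpose unequal probability sampling plan," *Biometrika*, vol. 69, 1982.

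[23] C. H. Papadimitriou and T. Roughgarden, "Computing correlated equilibria in multi-player games," *J. ACM*, vol. 55, 2008.

[24] Y. Azar, N. Buchbinder, and K. Jain, "How to allocate goods in an online market?" in *Proc. ESA*, 2010.

[25] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, 2009.
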